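\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\title{The price of a weaker parallel trends assumption:\\ Sharp bounds for event study settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Marcus and Sant'Anna compare four parallel trends assumptions (PTAs) for staggered difference-in-differences (DID) designs and observe that the weaker ones cost precision. We determine how large the cost can be. Suppose that changes in untreated outcomes are stationary and not positively autocorrelated, with the same covariances in all groups. Let $p$ be the never-treated share and $e$ the event-study horizon. Relative to the strongest PTA, the efficient variance rises by a factor of at most $2$ under the not-yet-treated PTA, $1+e/(1+(e-1)p)$ under their ``weaker'' PTA, and $(1+p)^2/(2p)$ under the never-treated PTA. We also find the constant for the usual not-yet-treated estimator. All four constants are sharp, and none depends on the number of periods or groups. The estimator that uses all not-yet-treated data is the most precise of the three simple estimators for every group-time effect, yet it can be the least precise for their event-study average.

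\section{Introduction}

A researcher with a staggered DID design must decide which version of parallel trends to assume. \citet{MS} (henceforth M\&S) set out four versions. The strongest restricts all groups in all periods. Two more, from \citet{CS} (henceforth C\&S), rest on never-treated and on not-yet-treated units. The fourth is their own: it compares each one-period change with that of the units still untreated in that period. M\&S pair each PTA with an estimator and describe a trade-off between robustness and efficiency.

They advise settling this trade-off from the context of the study, without pre-testing. To do so one needs to know how much precision is at stake, and the data may not say. In their application the efficient generalized method of moments (GMM) estimator would use 780 moments for 23 states, so they do not compute it. We therefore ask: \emph{before seeing any outcomes, how much can a researcher lose by adopting each of the weaker PTAs?}

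It is not obvious that the loss is bounded. The number of discarded restrictions can grow with the square of the panel's length. Classical bounds on the inefficiency of least squares \citep{BW} do not help, because they involve the condition number of the error covariance, which grows at that same rate for differenced white noise.

We answer the question for a nonparametric class of errors that contains white noise, random walks, first-order autoregressions with nonnegative coefficient, and all independent sums of these. Proposition \ref{prop:main} gives the exact worst case for each PTA, and for the not-yet-treated estimator of C\&S. The answer depends on the design only through the never-treated share and the horizon. One consequence is that the instantaneous-effect estimator of \citet{dCD} is at least half as efficient as GMM in every such design.

The bounds also change the expected ranking of the estimators. M\&S anticipate that theirs is more precise than that of C\&S because it uses more data. We prove this for each group-time effect. For event-study averages under white noise, however, the inequality always runs the other way, and the variance ratio can approach $(1+e)/2$. The extreme case has a small never-treated group, which is where their estimator looks most attractive.

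The closest earlier work identifies efficient estimators. \citet{BJS} show that imputation is efficient under spherical errors. \citet{Harmon} shows that a stepwise estimator, which in a balanced panel is that of M\&S, is efficient under random walk errors; see also \citet{BBD}. \citet{CSX} derive efficient influence functions for general covariances, and \citet{Chaudhuri} and \citet{AB} study feasible efficient procedures. These papers measure the gains in particular simulations and applications. We know of no published result that bounds the gains sharply over all designs and a nonparametric class of errors.

Our proofs begin with two known devices. One is the expansion of a DID estimator into comparisons of each group with all later groups \citep{AS,AL,Liu}. The other is the representation of a convex autocovariance as a mixture of triangular ones \citep{Polya}. The main new steps are a determinant bound on the correlation among the comparisons in an event study (Lemma \ref{lem:det}) and a level-set argument that removes early periods from an efficient estimator (Lemma \ref{lem:cut}).

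Section \ref{sec:frame} sets up the problem. Section \ref{sec:main} states the bounds and compares the estimators. Section \ref{sec:design} gives the worst case for a fixed design, Section \ref{sec:app} returns to the application of M\&S, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Four assumptions and five estimators}\label{sec:frame}

\subsection{Framework}

Periods are $t=1,\dots,T$. A unit is first treated at $G\in\{2,\dots,T\}\cup\{\infty\}$ and stays treated. Write
\[
p_g=\Pr(G=g),\qquad p=\Pr(G=\infty),\qquad S_t=\Pr(G>t),
\]
so that $S_t=p$ for $t\ge T$. A \emph{group} is a finite date $g$ with $p_g>0$, and $g_1$ is the earliest group. If every unit is eventually treated, one can end the panel just before the last adoption date and let the last adopters play the never-treated role.

\begin{assumption}[Sampling]\label{a:samp}
We observe $n$ independent copies of $(Y_1,\dots,Y_T,G)$, where $Y_t=Y_t(0)+\tau_t\one\{t\ge G\}$. The variables $Y_t(0)$ and $\tau_t$ have finite second moments, and $0<p<1$.
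\end{assumption}

Let $ATT(g,t)=\E[\tau_t\mid G=g]$. Fix a horizon $e\ge1$ and a nonempty set $\cE$ of groups with $g+e-1\le T$. Our parameter is
\begin{equation}\label{eq:target}
\delta=\sum_g w_g\,ATT(g,g+e-1),\qquad w_g=\frac{p_g\one\{g\in\cE\}}{P},\qquad P=\Pr(G\in\cE).
\end{equation}
If $\cE$ contains every eligible group, $\delta$ is the event-study parameter $\delta^{es}(e)$ of M\&S. Other choices give a single group-time effect, or an event study with fixed composition.

\subsection{The parallel trends assumptions and their estimators}

The strongest PTA, which we call \emph{PT-All}, says that $\E[\Delta Y_t(0)\mid G]$ does not depend on $G$ for any $t\ge2$. The other three require
\begin{equation}\label{eq:pt}
\E[\Delta Y_t(0)\mid G=g]=\E[\Delta Y_t(0)\mid G>s]\qquad\text{for all groups } g\le t .
\end{equation}
\emph{PT-NY} imposes \eqref{eq:pt} for all $s\ge t$, \emph{PT-Never} for $s=T$ only, and \emph{PT-Weak} for $s=t$ only. In M\&S these four are Assumptions 2.5, 2.7, 2.6 and 5.1. PT-NY is the same as PT-All restricted to $t\ge g_1$.

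The three simple estimators insert into \eqref{eq:target} the sample shares and the sample analogues of
\begin{align*}
ATT_{never}(g,t)&=\E[Y_t-Y_{g-1}\mid G=g]-\E[Y_t-Y_{g-1}\mid G=\infty],\\
ATT_{ny}(g,t)&=\E[Y_t-Y_{g-1}\mid G=g]-\E[Y_t-Y_{g-1}\mid G>t],\\
ATT_{ny+}(g,t)&=\E[Y_t-Y_{g-1}\mid G=g]-\textstyle\sum_{s=g}^t\E[\Delta Y_s\mid G>s].
\end{align*}
The first two are due to C\&S, and the first also gives the estimator of \citet{SA}. The third is due to M\&S. Denote the resulting asymptotic variances by $V_{never}$, $V_{ny}$ and $V_{ny+}$. Let $V_{gmm}$ and $V_{all}$ be those of efficient GMM under PT-NY and under PT-All.

PT-Never and PT-Weak leave the law of the observed data unrestricted, so their plug-in estimators are efficient. Hence $V_{never}$, $V_{ny+}$, $V_{gmm}$ and $V_{all}$ are the efficiency bounds of the four PTAs. The \emph{price} of an assumption, or of an estimator, is its variance divided by $V_{all}$ when PT-All is in fact true.

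\subsection{Serial correlation}

\begin{assumption}[Changes are not positively autocorrelated]\label{a:cov}
Given $G$, the effects $\tau_t$ are uncorrelated with the changes $\Delta Y_s(0)$, and $\operatorname{Cov}(\Delta Y_s(0),\Delta Y_t(0)\mid G)=\gamma_{|s-t|}$, where
\[
\gamma_0>0,\qquad \gamma_L\le0\ \text{ for } 1\le L\le T-2,\qquad \gamma_0+2\sum_{L=1}^{T-2}\gamma_L\ge0 .
\]
\end{assumption}

The last condition holds for any stationary sequence whose autocorrelations are all nonpositive, because its long-run variance is nonnegative. Unit and period effects are unrestricted. Shocks may be permanent, may decay at any mixture of geometric rates, or may last a fixed time and then vanish. The simplest process of the last kind has errors $\varepsilon_t+\dots+\varepsilon_{t-L+1}$, with $\varepsilon$ white noise of unit variance. We call it the \emph{$L$-period shock} process.

\section{How much precision can a weaker assumption cost?}\label{sec:main}

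\subsection{The four prices}

\begin{proposition}\label{prop:main}
Suppose that Assumptions \ref{a:samp} and \ref{a:cov} and PT-All hold, and let $\pi=4p/(1+p)^2$. Then
\begin{align}
V_{gmm}/V_{all}&\le 2,\label{eq:b1}\\
V_{ny+}/V_{all}&\le 1+\frac{e}{1+(e-1)p},\label{eq:b2}\\
V_{ny}/V_{all}&\le \frac{2e}{1+(e-1)\pi},\label{eq:b3}\\
V_{never}/V_{all}&\le \frac{2}{\pi}=\frac{(1+p)^2}{2p}.\label{eq:b4}
\end{align}
For every $e\ge1$ and $p\in(0,1)$, each right-hand side is the supremum of the left-hand side over $T$, $\cE$ and the distributions that satisfy the assumptions. This remains true if only $\delta=\delta^{es}(e)$ is allowed, except possibly for \eqref{eq:b4} at $e=1$.
\end{proposition}

Bound \eqref{eq:b1} says that any amount of data from before period $g_1-1$ can at most halve the variance. Bounds \eqref{eq:b2} and \eqref{eq:b3} equal $2$ at $e=1$, where the two estimators coincide with that of \citet{dCD}. For the instantaneous effect, GMM can therefore shorten a confidence interval by at most $1-1/\sqrt2$, or about 29 percent.

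At longer horizons the two bounds separate. As $p\to0$ they tend to $1+e$ and $2e$, so $ny+$ has the better guarantee. As $e\to\infty$ they tend to $(1+p)/p$ and $(1+p)^2/(2p)$, so $ny$ does. For $e\ge2$, cross-multiplying shows that \eqref{eq:b2} is the smaller bound exactly when
\[
2p(1+p)(e-1)<1-4p-p^2 .
\]
Once $p>2/\sqrt3-1\approx0.155$, the C\&S estimator has the better guarantee at every horizon beyond the first.

\subsection{Does using more comparison data help?}

A comparison of worst cases does not rank estimators at a given distribution. The next result does.

\begin{proposition}\label{prop:rank}
Under the assumptions of Proposition \ref{prop:main}:

(i) If $\delta$ is a single $ATT(g,t)$, then $V_{ny+}\le V_{ny}\le V_{never}$ and $V_{ny+}\le2V_{all}$.

(ii) If the errors in $Y_t(0)$ are white noise with variance $\sigma^2$, then for every $\cE$,
\[
V_{ny+}-V_{ny}=2\sigma^2\sum_{g<g'<g+e}\frac{w_gw_{g'}}{S_{g+e-1}}\ \ge\ 0 .
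\]
\end{proposition}

A stylized example shows where the reversal comes from. Take five periods, and equal shares of units first treated at $3$, first treated at $4$, and never treated. Let $e=2$, with constant effects and white noise of unit variance. Then
\[
V_{all}=\tfrac{75}{16},\qquad V_{gmm}=\tfrac{93}{16},\qquad V_{ny}=V_{never}=6,\qquad V_{ny+}=\tfrac{15}{2}.
\]
The $ny+$ estimator uses the period-3 outcome of group 4 twice. It is that group's own baseline, and it is also the group's last observation as a comparison for group 3. Both uses carry a negative sign, so the errors add.

Now let $e$ groups of equal size adopt in consecutive periods. The Appendix shows that, with the same errors and constant effects,
\begin{equation}\label{eq:rev}
\frac{V_{ny+}}{V_{ny}}=\frac{V_{ny+}}{V_{never}}=\frac12\left(1+\frac{e}{1+(e-1)p}\right).
\end{equation}
With $e=10$ and $p=0.05$, using the additional comparison data almost quadruples the variance. Under random walk errors, by contrast, $ny+$ is efficient \citep{Harmon}.

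\begin{remark}
Some restriction on serial correlation is needed. Take one group with at least two pre-treatment periods, and add to a random walk an independent unit-specific linear trend whose slope has variance $a$. The four estimators on the left of \eqref{eq:b1}--\eqref{eq:b4} coincide, and their variance grows with $a$. Under PT-All one can subtract $e$ times a pre-treatment difference in trends, which removes the slope. All four prices are then unbounded.
\end{remark}

\begin{remark}
Equal covariances across groups can be relaxed at a proportional cost. Suppose each group's covariance matrix of changes, including that of the never-treated, lies between $\Gamma$ and $K\Gamma$, where $\Gamma$ satisfies Assumption \ref{a:cov}. The quadratic form in Lemma \ref{lem:var} then changes by a factor between $1$ and $K$, so \eqref{eq:b1}--\eqref{eq:b4} hold after multiplying their right-hand sides by $K$.
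\end{remark}

\begin{remark}
The bounds concern one horizon at a time. With one group, $m$ pre-treatment periods and white noise, the price for the average of $H$ horizons is $(1+1/H)/(1/m+1/H)$, which is unbounded. This is the familiar gain from multiple baselines \citep{McK}.
\end{remark}

\section{The worst case for a given design}\label{sec:design}

When the adoption dates are known, the bounds for the simple estimators can be replaced by exact values. For functions of $G$, write $\langle u,v\rangle=\E[uv]$ and $\|u\|^2=\langle u,u\rangle$. For a group $g$ and $t\ge g$, define
\[
\chi_{g,t}=\frac{\one\{G=g\}}{p_g}-\frac{\one\{G>t\}}{S_t},\qquad
\omega_g=\frac1{p_g}+\frac1{S_g},\qquad \eta_g=\frac{p_g}{S_{g-1}} .
\]
Let $J_s=\{s-e+1,\dots,s\}$. Each simple estimator is the sample analogue of $\sum_s\E[b_s\Delta Y_s]$, with
\begin{equation}\label{eq:b}
b^{ny+}_s=\sum_{g\in J_s}w_g\chi_{g,s},\qquad
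b^{ny}_s=\sum_{g\in J_s}w_g\chi_{g,g+e-1},\qquad
b^{never}_s=\sum_{g\in J_s}w_g\chi_{g,T}.
\end{equation}
Terms with $g\notin\cE$ are zero, so these sequences vanish outside $2\le s\le T$. For a group $k$ and $s\ge k$, set
\begin{equation}\label{eq:f}
f_{k,s}=w_k\one\{s\le k+e-1\}+\eta_k\sum_{g<k}w_g\one\{s\le g+e-1\}.
\end{equation}
For $L\ge1$, write $\ell=\min(L,e)$ and define
\begin{align}
Q_L(b)&=\sum_{s\in\mathbb Z}\|b_s-b_{s+L}\|^2,\qquad
A_\ell=\sum_{s\in\mathbb Z}\Big\|\sum_{g=s-e+1}^{s-e+\ell}w_g\chi_{g,s}\Big\|^2,\notag\\
Q_L^*&=A_\ell+\sum_k\omega_k\sum_{j=0}^{\ell-1}\frac{f_{k,k+j}^2}{\lceil (k+j-1)/L\rceil}.\label{eq:Qstar}
\end{align}

\begin{proposition}\label{prop:design}
Fix $T$, the law of $G$, $e$ and $\cE$, and let $b$ be one of the sequences in \eqref{eq:b}. Under the assumptions of Proposition \ref{prop:main}, the largest possible price of the corresponding estimator is
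\[
\max_{1\le L\le T-1}Q_L(b)/Q_L^* .
\]
It is attained by an $L$-period shock process with constant effects.
\end{proposition}

This formula uses no outcome data and inverts no matrix.

\section{Implications for the Clean Water Act study}\label{sec:app}

Four of the 23 states analyzed by M\&S are never treated. Table \ref{tab} evaluates Proposition \ref{prop:main} at $p=4/23$. It is an illustration only: M\&S weight states by their number of facilities, and we have not checked Assumption \ref{a:cov} on their data.

\begin{table}[ht]
\centering
\caption{Largest variance relative to GMM under PT-All, for $p=4/23$}\label{tab}
\begin{tabular}{llccccc}
\toprule
Assumption & Estimator & $e=1$ & $e=2$ & $e=5$ & $e=10$ & $e=20$\\
\midrule
PT-NY & GMM & 2.00 & 2.00 & 2.00 & 2.00 & 2.00\\
PT-NY & $ny$ & 2.00 & 2.66 & 3.31 & 3.61 & 3.78\\
PT-Weak & $ny+$ & 2.00 & 2.70 & 3.95 & 4.90 & 5.65\\
PT-Never & $never$ & 3.96 & 3.96 & 3.96 & 3.96 & 3.96\\
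\bottomrule
\end{tabular}
\end{table}

Every entry for $ny$ and $never$ is below four. At this never-treated share, even GMM with a known weighting matrix could not halve their standard errors at any horizon. PT-Weak has a lower worst-case price than PT-Never for the first five years, and a higher one from the sixth year on.

\section{Conclusion}\label{sec:concl}

When changes in outcomes are stationary and not positively autocorrelated, the efficiency side of the trade-off in M\&S has an exact worst case that depends on two numbers known in advance. Dropping early pre-treatment periods at most doubles the variance. Dropping all restrictions on pre-trends in favor of PT-Weak also at most doubles it for a group-time or instantaneous effect. Larger losses from PT-Weak require an average over groups that adopt close together, and they are greatest at long horizons with few never-treated units. We have not treated covariates or time-varying error variances.

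\appendix
\section{Proofs}

\subsection{Reduction to a quadratic form}

Let $\psi_k=\chi_{k,k}$ for each group $k$. If $k<k'$, then $\psi_k$ is constant on the support of $\psi_{k'}$, which has mean zero. So the $\psi_k$ are orthogonal, and $\|\psi_k\|^2=\omega_k$. Since $\one\{G>k-1\}/S_{k-1}-\one\{G>k\}/S_k=\eta_k\psi_k$, we have
\begin{equation}\label{eq:helm}
\chi_{g,t}=\psi_g+\sum_{g<k\le t}\eta_k\psi_k,\qquad b_s^{ny+}=\sum_{k\le s}f_{k,s}\psi_k .
\end{equation}
Call a sequence $b=(b_s)_{s\in\mathbb Z}$ \emph{admissible} if it vanishes outside $2\le s\le T$ and $b_s-b_s^{ny+}\in\operatorname{span}\{\psi_k:k>s\}$ for all $s$. All three sequences in \eqref{eq:b} are admissible, by \eqref{eq:helm}. Put $Q(b)=\sum_{s,t=2}^T\gamma_{|s-t|}\langle b_s,b_t\rangle$.

\begin{lemma}\label{lem:var}
Let $\Lambda=\operatorname{Var}(\tau_{G+e-1}\mid G\in\cE)/P$. Each simple estimator has asymptotic variance $\Lambda+Q(b)$, with $b$ from \eqref{eq:b}. Moreover, $V_{all}=\Lambda+\min Q(b)$ over admissible $b$, and $V_{gmm}=\Lambda+\min Q(b)$ over admissible $b$ that vanish for $s<g_1$.
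\end{lemma}

\begin{proof}
Let hats denote evaluation at the sample shares, and let $\mu_s=\E[\Delta Y_s(0)]$. Each $\hat b_s$ has sample mean zero. For $s\ge g$ we have $\hat b_s(g)=\one\{g\in\cE,\ s\le g+e-1\}/\hat P$. Hence
\[
\hat\delta-\delta=\frac1n\sum_{i=1}^n\Big[\sum_s\hat b_s(G_i)\big(\Delta Y_{is}(0)-\mu_s\big)+\frac{\one\{G_i\in\cE\}}{\hat P}\big(\tau_{i,G_i+e-1}-\delta\big)\Big].
\]
Under PT-All, removing the hats changes this by $o_p(n^{-1/2})$. The two terms are then uncorrelated, with variances $Q(b)$ and $\Lambda$.

The restrictions that PT-All places on the observed data are $\E[\psi_k\Delta Y_s]=0$ for $2\le s<k$. PT-NY imposes those with $s\ge g_1$. Their sample analogues have influence functions $\psi_k(\Delta Y_s(0)-\mu_s)$. The influence function of efficient GMM is the residual from projecting that of a just-identified estimator on those of the overidentifying restrictions \citep{Hansen,Chamberlain}. Applying this to $ny+$ gives the two minima.
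\end{proof}

Let $c_L=-\gamma_L$ for $1\le L\le T-2$, and $c_{T-1}=\gamma_0/2+\sum_{L=1}^{T-2}\gamma_L$. These numbers are nonnegative, and expanding the squares gives
\begin{equation}\label{eq:mix}
Q=\sum_{L=1}^{T-1}c_LQ_L .
\end{equation}
The $L$-period shock process has $Q=Q_L$.

\begin{lemma}\label{lem:min}
The minimum of $Q_L$ over admissible sequences is $Q_L^*$. Also,
\begin{equation}\label{eq:chain}
Q_L(b^{ny+})=A_\ell+\sum_{j=0}^{\ell-1}\Big\|\sum_gw_g\chi_{g,g+e-1-j}\Big\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $b_s=\sum_k\beta_{k,s}\psi_k$. Admissibility means that $\beta_{k,s}=f_{k,s}$ for $s\ge k$, that $\beta_{k,s}=0$ for $s\le1$, and that the remaining coordinates are free. By orthogonality,
\begin{equation}\label{eq:coord}
Q_L(b)=\sum_k\omega_k\sum_s(\beta_{k,s}-\beta_{k,s+L})^2 .
\end{equation}
By \eqref{eq:f} and \eqref{eq:helm},
\[
\sum_{k\le s}(f_{k,s}-f_{k,s+L})\psi_k=\sum_{g\in J_s\setminus J_{s+L}}w_g\chi_{g,s},
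\]
and $J_s\setminus J_{s+L}=\{s-e+1,\dots,s-e+\ell\}$. So the terms of \eqref{eq:coord} with $s\ge k$ sum to $A_\ell$.

For fixed $k$, the terms with $s<k$ split into $L$ disjoint paths $k+j,\ k+j-L,\ k+j-2L,\dots$, one for each $0\le j<L$. Path $j$ starts at the value $f_{k,k+j}$, which is zero if $j\ge e$. It must reach zero after $r=\lceil(k+j-1)/L\rceil$ steps, and its intermediate values are free. Equal steps minimize its sum of squares, giving $f_{k,k+j}^2/r$. This proves the first claim.

For $b^{ny+}$ the free coordinates are zero, so path $j$ contributes $f_{k,k+j}^2$. For $j<e$, \eqref{eq:f} and \eqref{eq:helm} give $\sum_kf_{k,k+j}\psi_k=\sum_gw_g\chi_{g,g+e-1-j}$. This proves \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:design}]
By Lemmas \ref{lem:var} and \ref{lem:min} and \eqref{eq:mix}, $V_{all}\ge\Lambda+\sum_Lc_LQ_L^*$. The simple estimator has variance $\Lambda+\sum_Lc_LQ_L(b)$. Its price is therefore at most $\max_LQ_L(b)/Q_L^*$, since this maximum is at least one. Equality holds when $\Lambda=0$ and $Q=Q_L$ for a maximizing $L$.
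\end{proof}

Since $Q_L^*\ge A_\ell$, a simple estimator has price at most $R$ whenever $Q_L(b)\le RA_\ell$ for every $L$.

\subsection{Proof of the bound for PT-Weak}

Let $\lambda_d=d/(1+(d-1)p)$. This number lies in $[1,d]$ and increases with $d$.

\begin{lemma}\label{lem:det}
For every $d\ge1$ and all real numbers $x_g$ indexed by the groups,
\[
\Big\|\sum_gx_g\chi_{g,g+d-1}\Big\|^2\le\lambda_d\sum_gx_g^2\|\chi_{g,g+d-1}\|^2 .
\]
\end{lemma}

\begin{proof}
For $d=1$ this is orthogonality, so let $d\ge2$. Write $\chi_g=\chi_{g,g+d-1}$, and sort the groups into $d$ classes by their residue modulo $d$. By \eqref{eq:helm}, vectors $\chi_g$ in the same class involve disjoint sets of the $\psi_k$, so they are orthogonal. Let $D$ be the Gram determinant of all the unit vectors $\chi_g/\|\chi_g\|$, and let
\[
\phi(z)=z\Big(\frac{d-z}{d-1}\Big)^{d-1}.
\]
The function $\phi$ is strictly decreasing on $[1,d]$.

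\emph{Lower bound on $D$.} The map from $(\psi_g)$ to $(\chi_g)$ is triangular with unit diagonal. So the Gram determinant of $(\chi_g)$ is
\[
\prod_g\omega_g=\prod_g\frac{S_{g-1}}{p_gS_g}=\frac1p\prod_g\frac1{p_g}.
\]
Dividing by $\prod_g\|\chi_g\|^2=\prod_g(1/p_g+1/S_{g+d-1})$ gives
\[
D=\frac1p\prod_g\frac{S_{g+d-1}}{p_g+S_{g+d-1}} .
\]
Now $S_{g+d-1}$ is at least $p$ plus the total share of the later groups in the class of $g$. Replacing it by this lower bound can only reduce each factor. The product over class $r$ then telescopes to $p/(p+P_r)$, where $P_r$ is the total share of the class. Since $\sum_rP_r=1-p$, the inequality of arithmetic and geometric means yields
\[
D\ge\frac1p\Big(\frac{p}{p+(1-p)/d}\Big)^d=\lambda_d(p\lambda_d)^{d-1}=\phi(\lambda_d).
\]

\emph{Upper bound on $D$.} Let $\Psi_r$ be the sum of $x_g\chi_g$ over class $r$. For each nonzero $\Psi_r$, extend $u_r=\Psi_r/\|\Psi_r\|$ to an orthonormal basis of the span of that class. Changing the orthonormal basis within each class leaves $D$ unchanged. Deleting a unit vector from a family cannot lower its Gram determinant. So the Gram matrix $M$ of the $u_r$ has $\det M\ge D$. If some $\Psi_r$ vanish, pad $M$ with an identity block to size $d\times d$.

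The matrix $M$ has trace $d$, so its largest eigenvalue $z$ lies in $[1,d]$. Applying the inequality of means to the other eigenvalues gives $\det M\le\phi(z)$. Thus $\phi(z)\ge\phi(\lambda_d)$, and so $z\le\lambda_d$. Finally,
\[
\Big\|\sum_r\Psi_r\Big\|^2\le z\sum_r\|\Psi_r\|^2=z\sum_gx_g^2\|\chi_g\|^2 .\qedhere
\]
\end{proof}

For distinct groups $g,g'\le s$ we have $\langle\chi_{g,s},\chi_{g',s}\rangle=1/S_s>0$. Dropping these cross terms from $A_\ell$ gives
\[
A_\ell\ge\sum_{j=0}^{\ell-1}\sum_gw_g^2\|\chi_{g,g+e-1-j}\|^2 .
\]
Apply Lemma \ref{lem:det} with $d=e-j$ to each term of \eqref{eq:chain}. Since $\lambda_{e-j}\le\lambda_e$, we get $Q_L(b^{ny+})\le(1+\lambda_e)A_\ell$. This proves \eqref{eq:b2}.

\subsection{Proof of the bounds for the C\&S estimators}

Both estimators have $b_s=\sum_{g\in J_s}w_g\xi_g$, with $\xi_g=\chi_{g,T}$ for $never$ and $\xi_g=\chi_{g,g+e-1}$ for $ny$. Write $\bar S_i=S_{i+e-1}$. For $g<g'$,
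\begin{equation}\label{eq:ip}
\langle\chi_{g,T},\chi_{g',T}\rangle=\frac1p,\qquad
\langle\chi_{g,g+e-1},\chi_{g',g'+e-1}\rangle=\frac{\one\{g'<g+e\}}{\bar S_g}.
\end{equation}
The difference $b_s-b_{s+L}$ is a sum of $w_g\xi_g$ over one window of $\ell$ consecutive dates, minus the sum over a disjoint window of the same length. The inner products in \eqref{eq:ip} are nonnegative. With $q_g=Pw_g\in\{0,p_g\}$, it follows that
\begin{equation}\label{eq:N}
P^2Q_L(b)\le2N,\qquad N=\sum_{i\in\mathbb Z}\Big\|\sum_{g=i}^{i+\ell-1}q_g\xi_g\Big\|^2 .
\end{equation}
Let $x_i=q_i+\dots+q_{i+\ell-1}$. Because $q_g^2/p_g=q_g$, we have $P^2A_\ell=\sum_i(x_i+x_i^2/\bar S_i)$. Also $\bar S_i\le1-x_i$ and $(1-x)(p+x)\le(1+p)^2/4$. Hence
\begin{equation}\label{eq:kant}
x+\frac{x^2}{\bar S_i}\ \ge\ \frac{x}{1-x}\ \ge\ \pi\Big(x+\frac{x^2}{p}\Big)\qquad\text{for }0\le x\le x_i .
\end{equation}

For $never$, $N=\sum_i(x_i+x_i^2/p)$, which is at most $P^2A_\ell/\pi$ by \eqref{eq:kant}. With \eqref{eq:N} this proves \eqref{eq:b4}.

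For $ny$, let $y_i=x_i-q_i$ and
\[
B=\sum_i\Big(q_i+\frac{q_i^2+2q_iy_i}{\bar S_i}\Big).
\]
By \eqref{eq:ip}, $B$ is the sum of $q_gq_{g'}\langle\xi_g,\xi_{g'}\rangle$ over ordered pairs with $|g-g'|<\ell$. Each such pair lies in at most $\ell$ windows, so $N\le\ell B$. Separating the first date of each window, and using $\bar S_g\ge p$ for the other dates, gives $N\le B+\sum_i(y_i+y_i^2/p)$. Therefore, by \eqref{eq:kant},
\[
P^2A_\ell=B+\sum_i\Big(y_i+\frac{y_i^2}{\bar S_i}\Big)\ge B+\pi(N-B)\ge\Big(\pi+\frac{1-\pi}{e}\Big)N .
\]
With \eqref{eq:N} this proves \eqref{eq:b3}.

\subsection{Proof of the bound for PT-NY}

Here the weights of both estimators depend on $\gamma$, so it is not enough to compare the two minima for each $L$. We instead modify an arbitrary admissible sequence in a way that works for all $L$ at once.

\begin{lemma}\label{lem:cut}
For every admissible $b$ there is an admissible $b'$ that vanishes for $s<g_1$ and satisfies $Q_L(b')\le2Q_L(b)$ for every $L$.
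\end{lemma}

\begin{proof}
By \eqref{eq:coord} we may treat each group $k$ separately. Write $\beta_s=\beta_{k,s}$, $f_s=f_{k,s}$ and $F=f_k$, and let $t_0=\max(k,g_1+e-1)$. By \eqref{eq:f}, the sequence $(f_s)_{s\ge k}$ is nonincreasing, equals $F$ up to $t_0$, and vanishes after $k+e-1$. Truncating $\beta$ to $[0,F]$ preserves admissibility and increases no squared difference. So assume $0\le\beta\le F$. If $F=0$ there is nothing more to prove.

Put $c=k+t_0$ and define
\[
\beta'_s=f_s\quad(s\ge k),\qquad \beta'_s=\min(\beta_s,f_{c-s})\quad(s<k).
\]
If $s<g_1$, then $c-s\ge k+e$, so $\beta'_s=0$.

For any finitely supported sequence $\alpha$ with values in $[0,F]$,
\[
\sum_s(\alpha_s-\alpha_{s+L})^2=2\iint_{0\le u<v<F}\#\{(x,y):|x-y|=L,\ \alpha_x>v,\ \alpha_y\le u\}\,du\,dv .
\]
Fix $u<v$. Call a pair \emph{old} if it is counted for $\beta$, and \emph{new} if it is counted for $\beta'$ but not for $\beta$. It suffices to map the new pairs injectively into the old ones.

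Let $\rho_u=\max\{s\ge k:f_s>u\}$, and define $\rho_v$ likewise. Then $\rho_u\ge\rho_v\ge t_0$, and
\[
\{\beta'>u\}=\{\beta>u\}\cap[c-\rho_u,\ \rho_u],
\]
with the same identity for $v$. Consider a new pair $(x,y)$. Since $\beta'\le\beta$, we have $\beta_x>v$, and so $\beta_y>u$. It follows that $y<c-\rho_u\le c-\rho_v\le x$. Thus $y=x-L$, and
\begin{equation}\label{eq:new}
c-\rho_v\le x<c-\rho_u+L .
\end{equation}

If $x+L>\rho_u$, map the pair to $(x,x+L)$, which is old. Otherwise put $x'=c-x$. By \eqref{eq:new}, $x\le\rho_u-L<x'\le\rho_v$. In particular $x'>c/2\ge k$, so $\beta_{x'}=f_{x'}>v$. Since $x'+L>\rho_u$, the pair $(x',x'+L)$ is old, and we map to it. In this second case $x'\ge c-\rho_u+L$, so $x'$ violates \eqref{eq:new} and cannot also arise from the first case. The map is therefore injective.
\end{proof}

Apply Lemma \ref{lem:cut} to the sequence that attains $V_{all}$. By \eqref{eq:mix} and Lemma \ref{lem:var}, $V_{gmm}\le\Lambda+2Q(b)\le2V_{all}$. This proves \eqref{eq:b1}.

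\subsection{Sharpness}

In each example the effects are constant, the errors follow an $L$-period shock process, and the first adoption date is $m+1$. The quantities $Q_L(b)$, $A_\ell$, $\omega_k$ and $f_{k,k+j}$ do not change as the design is shifted by increasing $m$. So \eqref{eq:Qstar} gives $V_{all}=Q_L^*\to A_\ell$ as $m\to\infty$.

\emph{Bound \eqref{eq:b1}, and \eqref{eq:b3} for $e=1$.} Take one group of share $1-p$, with $T=m+e$ and $L=1$. PT-NY has no overidentifying restrictions here, and $V_{gmm}=V_{ny}=2A_1$.

\emph{Bound \eqref{eq:b2} and equation \eqref{eq:rev}.} Take $e$ groups of share $(1-p)/e$ at dates $m+1,\dots,m+e$, with $T=m+2e-1$ and $L=1$. Then $S_{g+e-1}=p$ for every group. By \eqref{eq:chain},
\[
A_1=\frac1{1-p}+\frac1{ep},\qquad V_{ny+}=A_1+\frac1{1-p}+\frac1p=(1+\lambda_e)A_1 .
\]
The $ny$ and $never$ estimators coincide in this design. No two groups are $e$ periods apart, so their variance is $2A_1$.

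\emph{Bound \eqref{eq:b4}.} Let $x=(1-p)/2$, and note that
\begin{equation}\label{eq:x}
\frac1x+\frac1{1-x}=\pi\Big(\frac1x+\frac1p\Big).
\end{equation}
Take two groups of share $x$, at dates $m+1$ and $T=m+e+1$. Let $\cE=\{m+1\}$ and $L=1$. For $e\ge2$ the second group is not eligible, so $\delta=\delta^{es}(e)$. We have $V_{never}=2(1/x+1/p)$ and $A_1=1/x+1/(1-x)$. Their ratio is $2/\pi$.

\emph{Bound \eqref{eq:b3} for $e\ge2$.} In the last example, move the second group to $T=m+e$ and take $L=e$. Again $\delta=\delta^{es}(e)$. Now $V_{ny}=2e(1/x+1/p)$, and by \eqref{eq:x},
\[
A_e=(e-1)\Big(\frac1x+\frac1{1-x}\Big)+\frac1x+\frac1p=\big(1+(e-1)\pi\big)\Big(\frac1x+\frac1p\Big).
\]
This completes the proof of Proposition \ref{prop:main}. \qed

\subsection{Proof of Proposition \ref{prop:rank}}

(i) Let $t=g+e-1$. By \eqref{eq:chain} and \eqref{eq:b},
\[
Q_L(b^{ny+})=2A_\ell=2\sum_{j=0}^{\ell-1}\|\chi_{g,t-j}\|^2,\qquad
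Q_L(b^{ny})=2\ell\|\chi_{g,t}\|^2,\qquad Q_L(b^{never})=2\ell\|\chi_{g,T}\|^2 .
\]
Since $\|\chi_{g,s}\|^2=1/p_g+1/S_s$ is nondecreasing in $s$, the ranking follows from \eqref{eq:mix}. The first equality gives $V_{ny+}\le2V_{all}$.

(ii) Here $Q=\sigma^2Q_1$. Let $\xi_g=\chi_{g,g+e-1}$, so that $A_1=\sum_gw_g^2\|\xi_g\|^2$. By \eqref{eq:ip}, $\xi_g$ and $\xi_{g+e}$ are orthogonal, and hence $Q_1(b^{ny})=2A_1$. By \eqref{eq:chain}, $Q_1(b^{ny+})=A_1+\|\sum_gw_g\xi_g\|^2$. Subtracting and using \eqref{eq:ip} gives the formula. \qed

\end{document}
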